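\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF GEOMETRIC ERGODICITY FOR THE SINGLE PENALTY RELEVANCE VECTOR MACHINE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The single penalty relevance vector machine (SPRVM) is a Bayesian kernel regression model fitted with a two block Gibbs sampler. Dixit and Roy used a drift argument to obtain conditions for geometric ergodicity of this sampler. We give a short proof that the sampler is geometrically ergodic whenever the posterior is proper. The proof combines a one dimensional Poincar\'e inequality, derived here in a few lines, with the Cauchy--Schwarz inequality and the law of total variance. It needs no drift function, no rank assumption and no convergence theorem for Markov chains. We also determine exactly when the posterior is proper. This shows that the conditions of Dixit and Roy admit some improper posteriors, for which their conclusion fails. Our theorem covers all the remaining cases of theirs.
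\end{abstract}

\section{Introduction}

Suppose that responses $y_1,\dots,y_n\in\R$ are observed at covariate vectors $x_1,\dots,x_n\in\R^p$, and that a response is to be predicted at a new covariate vector. The relevance vector machine of \citet{tipping} expands the regression function in kernels centered at the $x_i$ and gives each coefficient its own penalty parameter. \citet{dr} let all coefficients share one penalty $\lambda$, and called the result the single penalty relevance vector machine (SPRVM). Predictions from SPRVM are averages along a Gibbs sampler. Geometric ergodicity of the sampler, together with moment conditions, justifies the Monte Carlo standard errors reported with them.

The main result of \citet{dr}, their Theorem 3.2, gives conditions for geometric ergodicity. (All our references are to the arXiv version of that paper.) Its proof, the only earlier one known to us, follows the analysis of linear mixed models by \citet{rh}; see also \citet{ah}. It verifies a drift condition for $\lambda^m+\lambda^{-s}$ separately for two classes of priors. This takes three matrix lemmas, a bound of \citet{kh}, a bound on negative moments of noncentral $\chi^2$ variables and an inequality for ratios of gamma functions. The theory of \citet{mt} then gives convergence of the $\lambda$ chain, and a result of \citet{rr} transfers it to the full sampler.

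Another way to study a two block sampler is to show that conditional expectation contracts variances \citep{lwk}. When one block equals the other plus Gaussian noise, such a contraction follows from a Poincar\'e inequality; see \citet[Theorem 4]{ccsw} and \citet[Theorem 1.1]{ko}. For more general two block samplers, \citet{lz} bound the conductance using isoperimetry of one marginal and regularity of one conditional, after a change of variables in the case of the Bayesian lasso. The general strategy used below belongs to this line of work.

Our contribution is to notice how little this strategy requires for SPRVM on the scale $u=\log\lambda$. The posterior density of $u$ is log-concave up to a bounded factor, and the conditional distribution of the coefficients has bounded Fisher information about $u$. Both bounds come from comparing the ridge estimate with the zero vector. The resulting proof is self-contained and treats all priors and all kernel matrices at once.

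Section \ref{s2} recalls SPRVM and the theorem of \citet{dr}. Section \ref{s3} states our results and relates them to that theorem. Section \ref{s4} considers specific kernels, including one for which the original statement needs a correction, and Section \ref{s5} concludes. The proofs are in the two appendices.

\section{Single Penalty Relevance Vector Machine}\label{s2}

For a reproducing kernel $k$, put $k_{ij}=k(x_i,x_j)$, and let $K$ be the $n\times(n+1)$ matrix with rows $(1,k_{i1},\dots,k_{in})$. The kernel and the error precision $\xi>0$ are held fixed. With hyperparameters $a$ and $b$, the model is
\[
y|\beta\sim N_n(K\beta,\xi^{-1}I),\qquad
\beta|\lambda\sim N_{n+1}(0,\lambda^{-1}I),\qquad
\pi(\lambda)\propto\lambda^{a-1}e^{-b\lambda}.
\]
Writing $\alpha=a+(n+1)/2$, the posterior density is
\begin{equation}\label{post}
\pi(\beta,\lambda|y)\propto\lambda^{\alpha-1}e^{-b\lambda-Q_\lambda(\beta)/2},
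\qquad Q_\lambda(\beta)=\xi\|y-K\beta\|^2+\lambda\|\beta\|^2 .
\end{equation}
It is called proper if the expression on the right has a finite integral, and then $\Pi$ denotes the posterior distribution. One iteration of the Gibbs sampler makes the two draws
\begin{subequations}
\begin{align}
\beta|\lambda,y&\sim N_{n+1}(\mu_\lambda,\Sigma_\lambda),\label{fcb}\\
\lambda|\beta,y&\sim \mathrm{Gamma}\big(\alpha,\;b+\|\beta\|^2/2\big),\label{fcl}
\end{align}
\end{subequations}
where $\Sigma_\lambda=(\xi K^TK+\lambda I)^{-1}$, $\mu_\lambda=\xi\Sigma_\lambda K^Ty$, and the second gamma parameter is a rate. If $b=0$, we omit from the state space the null set $\{\beta=0\}$, on which \eqref{fcl} is undefined.

Let $P^t$ be the $t$ step transition kernel. Geometric ergodicity means that, for some finite function $G$ and some $\rho\in[0,1)$,
\begin{equation}\label{ge}
\sup_S\big|P^t\big((\beta^{(0)},\lambda^{(0)}),S\big)-\Pi(S)\big|
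\le G(\beta^{(0)},\lambda^{(0)})\,\rho^t
\end{equation}
for every starting point and every $t\ge1$, the supremum being over Borel sets. Theorem 3.2 of \citet{dr} asserts \eqref{ge} under the following three conditions:
\begin{enumerate}[label=(\roman*)]
\item $b>0$, or $b=0$ and $a<0$;
\item $\Gamma(\alpha-s)/\Gamma(\alpha)<2^s$ for some $s\in(0,1]$;
\item $k_{jj}\ne0$ and $k_{ij}\ne k_{jj}$ whenever $i\ne j$.
\end{enumerate}
The ratio in (ii) stands for a negative moment of a gamma variable, so $s<\alpha$ is understood.

\section{Posterior Propriety and Geometric Ergodicity}\label{s3}

We begin with two computations. Completing the square gives
\[
Q_\lambda(\beta)=R(\lambda)+(\beta-\mu_\lambda)^T\Sigma_\lambda^{-1}(\beta-\mu_\lambda),
\qquad R(\lambda)=Q_\lambda(\mu_\lambda).
\]
Thus $\mu_\lambda$ minimizes $Q_\lambda$. Since $Q_\lambda(0)=\xi\|y\|^2$,
\begin{equation}\label{ridge}
0\le\lambda\|\mu_\lambda\|^2\le R(\lambda)\le c,\qquad\text{where } c=\xi\|y\|^2 .
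\end{equation}
Next, let $r$ be the rank of $K$ and let $\psi_1,\dots,\psi_r$ be the positive eigenvalues of $K^TK$. Integrating \eqref{post} over $\beta$ leaves a constant times $\lambda^{\alpha-1}e^{-b\lambda}|\Sigma_\lambda|^{1/2}e^{-R(\lambda)/2}$. So the posterior density of $u=\log\lambda$ is
\begin{equation}\label{marg}
q(u)\propto e^{\phi(u)-R(e^u)/2},\qquad
\phi(u)=au-be^u-\frac12\sum_{i=1}^r\log\big(1+\xi\psi_ie^{-u}\big).
\end{equation}
For $b\ge0$ the function $\phi$ is concave, because $e^u$ and each $\log(1+\xi\psi_ie^{-u})$ are convex. The tails of $\phi$ decide propriety.

\begin{theorem}\label{thm_prop}
The posterior \eqref{post} is proper if and only if condition (i) holds and $a>-r/2$.
\end{theorem}

\noindent Conditions of this form are familiar for linear mixed models \citep{hc,sth}. Our main result is the following.

\begin{theorem}\label{thm_ge}
If the posterior \eqref{post} is proper, then the SPRVM Gibbs sampler is geometrically ergodic, whichever block is updated first.
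\end{theorem}

\noindent Both theorems are proved in Appendix B.

\begin{remark}\label{rem1}
Statement \eqref{ge} presupposes that $\Pi$ exists. Hence Theorem \ref{thm_ge} gives the conclusion of \citet{dr} in every case in which that conclusion is meaningful, and it does so without using (ii) or (iii).
\end{remark}

\begin{remark}\label{rem2}
Condition (ii) implies $a>-n/2$. Indeed, for $W\sim\mathrm{Gamma}(\alpha,1)$, Jensen's inequality gives
\[
\alpha^{-s}\le E[W^{-s}]=\Gamma(\alpha-s)/\Gamma(\alpha)<2^s,
\]
so $\alpha>1/2$. By Theorems \ref{thm_prop} and \ref{thm_ge}, conditions (i) and (ii) therefore give both propriety and geometric ergodicity when $r=n$. This is the statement established by the drift argument of \citet{dr}. They use (iii) only to deduce $r=n$, in their Lemma 2, and the next section shows that this deduction is not valid for all kernels.
\end{remark}

\section{Kernel Examples}\label{s4}

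\noindent\textbf{Gaussian and Laplace kernels:} For these kernels, (iii) says that the $x_i$ are distinct. The matrix $(k_{ij})$ is then positive definite \citep[Chapters 6 and 7]{wendland}, so $r=n$. By Remark \ref{rem2}, the theorem of \citet{dr} holds as stated, and (ii) may be replaced by the necessary condition $a>-n/2$.

\medskip
\noindent\textbf{Polynomial kernel:} Take $n\ge5$, scalar covariates $x_i=i$, the kernel $k(x,x')=1+xx'$, and the prior $\pi(\lambda)\propto\lambda^{-2}$ recommended by \citet{dr}. Then $a=-1$ and $b=0$, so (i) holds. Condition (ii) holds with $s=1$, since $\Gamma(\alpha-1)/\Gamma(\alpha)=2/(n-3)\le1$. Condition (iii) holds since $k_{ij}=1+ij$. However, the column space of $K$ is spanned by $(1,\dots,1)^T$ and $(1,2,\dots,n)^T$. Hence $r=2$ and $a=-r/2$, and by Theorem \ref{thm_prop} the posterior is improper for every $y$.

In this example \eqref{ge} also fails with any other probability measure $\nu$ in place of $\Pi$. The unnormalized posterior is an invariant $\sigma$-finite measure $m$ of infinite mass. Choose $S$ with $m(S)<\infty$ and $\nu(S)>0$. If $P^t(z,S)\to\nu(S)$ for all $z$, then Fatou's lemma applied to $m(S)=\int P^t(z,S)\,m(dz)$ gives $m(S)=\infty$, a contradiction. So the original statement needs the further hypothesis $a>-r/2$.

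\section{Conclusion}\label{s5}

For SPRVM, posterior propriety and geometric ergodicity of the Gibbs sampler are equivalent. The proof has three steps: a Poincar\'e inequality for $\log\lambda$, the variance contraction that follows from it, and iteration of that contraction. The estimates are chosen for brevity, and we do not claim that the resulting value of $\rho$ is close to the true rate.

\section{Appendix A: Two Lemmas}

\noindent\textbf{Notation:} In this appendix the posterior is assumed proper, which forces $b\ge0$ by \eqref{ridge} and \eqref{marg}. From now on $E$, $\Var$ and $\Cov$ refer to $\Pi$. We put
\[
A=\frac{e^c}{q(0)},\qquad J=\frac{n+1}{2}+c,\qquad
\rho=\bigg(\frac{4A^2J}{1+4A^2J}\bigg)^{1/2}\in(0,1).
\]

The first lemma is an instance of two known facts: log-concave densities satisfy a Poincar\'e inequality \citep{bobkov}, and such inequalities survive bounded perturbations \citep{hs}. We prove it directly by the classical argument for Hardy's inequality.

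\begin{lemma}\label{l1}
If $g:\R\to\R$ is bounded and continuously differentiable, then $\Var(g(u))\le4A^2E[g'(u)^2]$.
\end{lemma}

\noindent\textbf{Proof:} When $uv\ge0$, concavity gives $\phi(u+v)+\phi(0)\le\phi(u)+\phi(v)$. Since $0\le R\le c$, it follows from \eqref{marg} that
\[
q(u+v)\,q(0)\le e^c\,q(u)\,q(v).
\]
Let $F(u)$ be $\int_u^\infty q$ for $u\ge0$ and $\int_{-\infty}^uq$ for $u<0$. Integrating the last display over the $v$ with the same sign as $u$ gives $F(u)\le Aq(u)$.

We may subtract a constant so that $g(0)=0$. Then $g(v)^2$ is at most the integral of $2|gg'|$ over the interval between $0$ and $v$. By Tonelli's theorem and the Cauchy--Schwarz inequality,
\[
\int g^2q\le2\int|gg'|F\le2A\int|gg'|q
\le2A\Big(\int g^2q\Big)^{1/2}\Big(\int (g')^2q\Big)^{1/2}.
\]
The lemma follows because $\Var(g(u))\le\int g^2q<\infty$. \hfill$\square$

\medskip
The second lemma combines this with the Cram\'er--Rao argument.

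\begin{lemma}\label{l2}
For every bounded measurable $h=h(\beta)$, we have $\Var(E[h|\lambda])\le\rho^2\Var(h)$.
\end{lemma}

\noindent\textbf{Proof:} Let $T=\lambda\|\beta\|^2/2$ and, with $\lambda=e^u$, let
\[
g(u)=E[h|\lambda]=\frac{\int h(\beta)e^{-Q_\lambda(\beta)/2}\,d\beta}{\int e^{-Q_\lambda(\beta)/2}\,d\beta}.
\]
Locally in $u$, both integrands and their $u$ derivatives are dominated by a multiple of $e^{-\epsilon\|\beta\|^2}$ for some $\epsilon>0$. So the bounded function $g$ is continuously differentiable, and since the $u$ derivative of $Q_\lambda/2$ is $T$,
\[
g'(u)=-\Cov(h,T|\lambda).
\]
The variance formula for a normal quadratic form, the bound $\lambda\Sigma_\lambda\le I$ and \eqref{ridge} give
\[
\Var(T|\lambda)=\tfrac12\tr\big[(\lambda\Sigma_\lambda)^2\big]
+\lambda\mu_\lambda^T(\lambda\Sigma_\lambda)\mu_\lambda\le J.
\]
Hence $g'(u)^2\le J\Var(h|\lambda)$ by the Cauchy--Schwarz inequality. By Lemma \ref{l1} and the law of total variance,
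\[
\Var(g)\le4A^2J\,E[\Var(h|\lambda)]=4A^2J\,\big\{\Var(h)-\Var(g)\big\}.
\]
Solving for $\Var(g)$ proves the lemma. \hfill$\square$

\section{Appendix B: Proofs of the Theorems}

\noindent\textbf{Proof of Theorem \ref{thm_prop}}\\
By \eqref{ridge} and \eqref{marg}, the posterior is proper exactly when $e^\phi$ is integrable. As $u\to\infty$ we have $\phi(u)=au-be^u+O(1)$, so integrability at $\infty$ is condition (i). As $u\to-\infty$ we have $\phi(u)=(a+r/2)u+O(1)$, so integrability at $-\infty$ is $a>-r/2$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm_ge}}\\
Suppose $\beta$ is updated first. Fix a Borel set $S$, and let $h_t(\beta)$ be the probability that $(\beta^{(t)},\lambda^{(t)})\in S$ given $\beta^{(1)}=\beta$. Thus
\[
h_1=E[1_S|\beta],\qquad h_{t+1}=E\big[E[h_t|\lambda]\,\big|\,\beta\big].
\]
Conditional expectation preserves means and does not increase variances. So $E[h_t]=\Pi(S)$, and Lemma \ref{l2} gives $\Var(h_t)\le\rho^{2(t-1)}$.

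The first draw $\beta^{(1)}$ has density $w(\beta)\pi(\beta|y)$, where by Bayes' rule and \eqref{fcl},
\[
w(\beta)=\frac{\pi(\lambda^{(0)}|\beta,y)}{\pi(\lambda^{(0)}|y)}
=\frac{z^\alpha e^{-z}}{\Gamma(\alpha)\,q(\log\lambda^{(0)})},
\qquad z=\lambda^{(0)}\big(b+\|\beta\|^2/2\big).
\]
Propriety implies $\alpha>0$, so $w$ is bounded and $E[w^2]<\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{final}
\big|P^t\big((\beta^{(0)},\lambda^{(0)}),S\big)-\Pi(S)\big|
=\big|E\big[w\,(h_t-E[h_t])\big]\big|
\le\big(E[w^2]\big)^{1/2}\rho^{t-1}.
\end{equation}
As $w$ does not depend on $S$ or $t$, this is \eqref{ge} with $G=(E[w^2])^{1/2}/\rho$.

If $\lambda$ is updated first, interchange $\beta$ and $\lambda$ in the definitions of $h_t$ and $w$. Lemma \ref{l2} still applies once in each iteration, so \eqref{final} holds again. Now $w(\lambda)=\pi(\beta^{(0)}|\lambda,y)/\pi(\beta^{(0)}|y)$. By \eqref{fcb}, this is at most a constant times $|\Sigma_\lambda|^{-1/2}$, and hence at most a polynomial in $\lambda$. Therefore $E[w^2]=\int w(\lambda)\pi(\lambda|\beta^{(0)},y)\,d\lambda$ is finite, since a gamma distribution has finite moments of all positive orders. \hfill$\square$

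\end{document}
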